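\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{\bf Exact Minimax Risk for Nonparametric Estimation of an Isotropic Covariance Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian random field is observed once at $n$ separated sites of positive density in $\R^d$, and its covariance function is isotropic and valid in every dimension. Wang and Ghosh proposed a Bernstein sieve maximum likelihood estimator for this model and gave conditions for its consistency in the $L_\infty$ norm. We determine the minimax $L_\infty$ risk, including its constant. The design enters through a single number $T_n$, defined by an extremal problem for Blaschke products. Over a class of smoothness $\alpha$ and radius $L$, uniformly consistent estimation is possible if and only if $T_n\to\infty$, and the minimax risk is then asymptotic to $\frac12\kappa_\alpha LT_n^{-\alpha}$ with an explicit $\kappa_\alpha$. For a randomly perturbed lattice, $T_n\sim\pi^{-1}\log n$, which is the largest possible value. For the regular lattice, $T_n$ is asymptotic to $2\log\log n$ if $d\ge4$, to $\frac53\log\log n$ if $d=3$, and to $4\gamma\sqrt{\log\log n}$ if $d=2$, where $\gamma$ is the Landau--Ramanujan constant. On these designs the sieve estimator, under a slowly relaxing eigenvalue constraint, attains the minimax rate without knowledge of $\alpha$ or $L$, and an explicit correction of it attains the minimax constant.
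\end{abstract}

\section{Introduction}\label{sec:intro}

Spatial interpolation requires the covariance between a measured location and a nearby unmeasured one. The distance between the two is often shorter than any distance present in the data, so a covariance estimate has to be accurate at lags that were never observed. Let $\{Y(s):s\in\R^d\}$ be a Gaussian field with $\mathrm{Cov}(Y(s),Y(s'))=C(\|s-s'\|_2)$. By \citet{Schoenberg1938}, the continuous functions $C$ that vanish at infinity and are valid covariance functions in every dimension are the mixtures
\begin{equation}\label{eq:schoenberg}
C(h)=\int_0^\infty e^{-th^2}\,dF(t),
\end{equation}
where $F$ is a finite measure on $(0,\infty)$. We ask how well $C$ can be recovered, in the norm $\|C\|_\infty=\sup_{h\ge0}|C(h)|$, from one realization at $n$ sites in an increasing domain.

Several nonparametric estimators are built on representations of this kind. \citet{Im2007}, \citet{Huang2011} and \citet{Choi2013} modelled the spectral or mixing measure by splines. The starting point of the present paper is \citet{WangGhosh}, who approximated the mixing density by Bernstein polynomials and maximized the likelihood over the resulting sieve. Their main theorem (Theorem 3.1 there) asserts consistency in $L_\infty$, without a rate, under nine conditions D1--D9. The passage from covariance matrices to covariance functions is not derived but assumed, in D8 and D9. More recently, \citet{Siriwardana2026} maximized the likelihood directly over mixing measures. They proved that a maximizer exists and bounded its number of atoms, on the square lattice by counting distinct distances. \citet{Siviero2022} bounded the error of moment estimators at the observed lags of a grid, and \citet{Bachoc2014} compared regular and perturbed grids in parametric models. To our knowledge, neither a rate of convergence in $L_\infty$ nor a lower bound is available for the model (\ref{eq:schoenberg}).

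The function $u\mapsto C(\sqrt u)$ is a Laplace transform, so the problem is also one of analytic continuation. With exact data, uniqueness is governed by M\"untz's condition \citep{Feller1968}. With inexact data on an interval, \citet{BrownGrabovsky2024} found the power law for extrapolating a completely monotone function to the right, and observed that extrapolation to the left is impossible without further information. In our problem the further information is the variance $C(0)$, and the dominant error comes from the gap between $0$ and the shortest observed lag. \citet{Osipenko1983} studied the recovery of bounded analytic functions from inexact values at real points.

We attach to each design a number $T_n$, called its \emph{resolution}. Roughly speaking, the data locate the mass of $F$ below $T_n$, and they reveal the amount of mass above $T_n$ but not its position. Our main result (Theorem \ref{thm:minimax}) states that, when $F((t,\infty))\le Lt^{-\alpha}$, the minimax $L_\infty$ risk tends to zero if and only if $T_n\to\infty$, and that it then equals
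\begin{equation}\label{eq:kappa}
(1+o(1))\,\frac{\kappa_\alpha}{2}\,L\,T_n^{-\alpha},\qquad
\kappa_\alpha=\sup_{y>0}\;y\int_1^\infty e^{-yv}v^{-\alpha}\,dv .
\end{equation}
This holds for every separated design of positive density. For the sieve estimator we replace consistency by an error bound (Theorem \ref{thm:sieve}) that does not use D3 or D6--D9. We then compute $T_n$ for regular and perturbed lattices. In the plane the minimax rate is $(\log\log n)^{-\alpha/2}$ on the former and $(\log n)^{-\alpha}$ on the latter, so perturbing a grid changes the rate itself.

Several ideas in the proofs are borrowed. The construction of estimators from a modulus of continuity follows \citet{Donoho1994}, and \citet{PolyanskiyWu2019} bound such moduli through bounded analytic functions. Moving zeros onto a ray is the device behind the projection theorem of \citet{Beurling1933}. The Blaschke product in Appendix \ref{app:designs} is of the type introduced by Zolotarev for rational approximation.

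Section \ref{sec:model} introduces the model and the resolution, and gives two deterministic results. Section \ref{sec:estimation} defines the estimator and states the asymptotic theory. Section \ref{sec:designs} treats the two families of designs, and Section \ref{sec:conclusion} discusses what remains open. The theorems are proved in the Appendix.

\section{Covariance Classes and the Resolution of a Design}\label{sec:model}

Let $\cS$ be the set of functions (\ref{eq:schoenberg}), and write $G(t)=F((t,\infty))$. The measure and the tail belonging to $C_0$ are $F_0$ and $G_0$. For $M>1$ and $\alpha,L>0$, define the convex classes
\begin{align*}
\cC_M&=\Big\{C\in\cS:\ M^{-1}\le C(0)\le M,\ \int t^{-d/2}\,dF(t)\le M\Big\},\\
\cC_M(\alpha,L)&=\big\{C\in\cC_M:\ G(t)\le Lt^{-\alpha}\text{ for all }t\ge1\big\}.
\end{align*}
The integral condition expresses short-range dependence, because $\int_{\R^d}C(\|s\|_2)\,ds=\pi^{d/2}\int t^{-d/2}dF$. The tail condition expresses smoothness. For $\alpha<1$, it holds for some $L$ exactly when $C(0)-C(h)=O(h^{2\alpha})$. A Mat\'ern covariance of smoothness $\nu$ has mixing density proportional to $t^{-\nu-1}e^{-a/t}$ with $a>0$, so it lies in $\cC_M(\nu,L)$ for suitable $M$ and $L$.

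The sample size $n$ runs through an infinite set of integers. The sites $s_1,\dots,s_n\in\R^d$ may depend on $n$, and are assumed throughout to satisfy the following conditions.
\begin{enumerate}[label=S\arabic*]
\item\label{S1} $\|s_i-s_j\|_2\ge1$ for $i\ne j$.
\item\label{S2} The sites lie in a cube of side $Rn^{1/d}$, where $R$ is fixed.
\end{enumerate}
The constant $1$ in \ref{S1} fixes the unit of length. Put $x_{ij}=\|s_i-s_j\|_2^2$, let $\Sigma_C$ be the matrix with entries $C(\sqrt{x_{ij}})$, and let $\|\cdot\|_F$ be the Frobenius norm. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on fixed quantities such as $d,R,M,\alpha,L,\delta$, but not on $n$, on the sieve size $m$, on the level $b$ below, or on the covariance functions involved.

Let $\cB$ be the set of functions
\[
B(z)=e^{-az}\prod_{k=1}^r\frac{z_k-z}{z_k+z},\qquad a\ge0,\quad r\ge0,\quad z_1,\dots,z_r\ge1 .
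\]
They satisfy $B(0)=1$ and $|B|\le1$ on $\{\re z\ge0\}$. Write
\[
\tau(B)=-B'(0)=a+\sum_{k=1}^r\frac2{z_k},\qquad \|\psi\|_n^2=\sum_{i\ne j}|\psi(x_{ij})|^2 .
\]
The \emph{resolution} of the design at level $b\ge1$ is
\begin{equation}\label{eq:T}
T_n(b)=\inf\{\tau(B):B\in\cB,\ \|B\|_n\le b\},\qquad T_n=T_n(1).
\end{equation}
Near the origin $B(z)$ resembles $e^{-\tau(B)z}$. Thus $T_n$ is the smallest $t$ at which the component $e^{-th^2}$ can be imitated by a function that is negligible at all observed distances.

\subsection{Approximation and Stability Theory}

The sieve of \citet{WangGhosh} is
\[
\cA_m=\Big\{\sum_{k=1}^mw_kA_{k,m}:\ w_k\ge0\Big\}\subset\cS,\qquad A_{k,m}(h)=\prod_{j=k}^m\Big(1+\frac{h^2}j\Big)^{-1}.
\]
The first result gives a rate of approximation at the observed lags.

\begin{theorem}[Approximation]\label{thm:approx}
For every $C_0\in\cC_M$ and $m>d$ there is $C_m\in\cA_m$ such that the eigenvalues of $\Sigma_{C_m}$ lie in $[c,K]$ and $\|\Sigma_{C_m}-\Sigma_{C_0}\|_F\le K\sqrt n\,m^{-1/6}$.
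\end{theorem}

The second result passes from the observed lags to all lags. For $C\in\cS$ and $T\ge1$, let
\[
C^{[T]}(h)=\int e^{-\min(t,T)h^2}dF(t),\qquad D_T(h)=Lh^2\int_T^\infty e^{-th^2}t^{-\alpha}\,dt,
\]
with $D_T(0)=0$. Fubini's theorem gives $C^{[T]}(h)-C(h)=h^2\int_T^\infty e^{-th^2}G(t)\,dt$. Hence
\begin{equation}\label{eq:bias}
0\le C^{[T]}-C\le D_T\quad\text{for }C\in\cC_M(\alpha,L),\qquad \|D_T\|_\infty=\kappa_\alpha LT^{-\alpha}.
\end{equation}

\begin{theorem}[Stability]\label{thm:stability}
For every $\delta\in(0,1/4]$ there are constants $c,K,T_0$ with the following property. If $C_0\in\cC_M$, $C\in\cS$, $b\ge1$, $\|\Sigma_C-\Sigma_{C_0}\|_F\le b$ and $T=T_n(b)\ge T_0$, then
\begin{align}
\|C-C_0\|_\infty&\le G_0((1-2\delta)T)+Ke^{-cT^{1/3}},\label{eq:stab1}\\
\|C^{[T]}-C_0^{[T]}\|_\infty&\le2\delta\,G_0((1-2\delta)T)+Ke^{-cT^{1/3}}.\label{eq:stab2}
\end{align}
\end{theorem}

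No smoothness is required of $C$. This is why the likelihood estimator below needs no knowledge of $\alpha$ or $L$.

\section{Sieve Maximum Likelihood and Minimax Estimation}\label{sec:estimation}

We observe $Y\sim N_n(X\beta_0,\Sigma_{C_0})$, where $X$ is a known $n\times p$ matrix, $p$ is fixed, and $\beta_0\in\R^p$ is unknown. In addition to \ref{S1} and \ref{S2} we assume the following.
\begin{enumerate}[label=S\arabic*,start=3]
\item\label{S3} $\liminf_{n}\lambda_{\min}(n^{-1}X^\top X)>0$.
\end{enumerate}
Up to a constant, the log-likelihood is
\[
l_n(\beta,C)=-\tfrac12\log\det\Sigma_C-\tfrac12(Y-X\beta)^\top\Sigma_C^{-1}(Y-X\beta).
\]
Let $m=m(n)\to\infty$. We allow $m=\infty$, with $\cA_\infty=\cS$. Put
\begin{equation}\label{eq:sieve}
\varrho=\log\min(m,n),\qquad \Omega_{m,n}=\{C\in\cA_m:\ \text{the eigenvalues of $\Sigma_C$ lie in }[\varrho^{-1},\varrho]\}.
\end{equation}
The \emph{sieve MLE} $\hat C$ is any measurable element of $\Omega_{m,n}$ whose profile log-likelihood $\max_\beta l_n(\beta,\hat C)$ is within $1$ of the supremum over $\Omega_{m,n}$, and $\hat\beta$ maximizes $l_n(\cdot,\hat C)$ over $\R^p$. This differs from the estimator of \citet{WangGhosh} in its constraint. They impose known bounds on $\|\beta\|_2$ and $C(0)$, whereas the convex constraint in (\ref{eq:sieve}) requires no prior knowledge.

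\subsection{Asymptotic Theory}

The minimax risk is
\[
\cR_n=\inf_{\tilde C}\ \sup_{\beta_0\in\R^p,\ C_0\in\cC_M(\alpha,L)}E\,\|\tilde C-C_0\|_\infty,
\]
where the infimum is over all estimators, whether or not they are covariance functions.

\begin{theorem}[Exact minimax risk]\label{thm:minimax}
Assume \ref{S1}--\ref{S3}, and fix $M>1$ and $\alpha,L>0$. Then $\cR_n\to0$ if and only if $T_n\to\infty$. In that case, with $\kappa_\alpha$ as in (\ref{eq:kappa}),
\[
\cR_n=(1+o(1))\,\frac{\kappa_\alpha}2\,L\,T_n^{-\alpha}.
\]
\end{theorem}

For the sieve MLE, the relevant level and resolution are
\[
b_n=\varrho^3\big(\log^4n+\sqrt n\,m^{-1/6}\big),\qquad T_n^*=T_n(b_n).
\]

\begin{theorem}[Error of the sieve MLE]\label{thm:sieve}
Assume \ref{S1}--\ref{S3}, $m\to\infty$ and $T_n^*\to\infty$.
\begin{enumerate}
\item Fix $\delta\in(0,1/4]$. For all large $n$, all $\beta_0\in\R^p$ and all $C_0\in\cC_M$, with probability at least $1-K/n$,
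\[
\|\hat\beta-\beta_0\|_2+\|\hat C-C_0\|_\infty\le G_0((1-2\delta)T_n^*)+K\exp\{-c(T_n^*)^{1/3}\}.
\]
In particular, the sieve MLE is consistent at every $C_0\in\bigcup_M\cC_M$.
\item With $T=T_n^*$, the maximal $L_\infty$ risks over $\R^p\times\cC_M(\alpha,L)$ of
\[
\hat C,\qquad \hat C^{[T]},\qquad \hat C^{[T]}-\tfrac12D_T
\]
are at most $(1+o(1))LT^{-\alpha}$ times $1$, $\kappa_\alpha$ and $\kappa_\alpha/2$, respectively.
\end{enumerate}
\end{theorem}

Suppose that $T_n^*\sim T_n$. Then $\hat C$ is asymptotically within a factor $2/\kappa_\alpha$ of the minimax risk, and $\hat C^{[T]}$ is within a factor $2$. Both are valid covariance functions, and neither depends on $M$, $\alpha$ or $L$. The third estimator uses $\alpha$ and $L$ and is asymptotically minimax. By Lemma \ref{lem:T}, the relation $T_n^*\sim T_n$ holds whenever $m\ge n^3$ and $T_n/\log\log n\to\infty$. Section \ref{sec:designs} shows that it also holds on regular lattices with $d\ge2$, where much smaller $m$ suffices.

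\begin{remark}\label{rem:compare}
The conditions of \citet{WangGhosh} can be compared with ours through Lemma \ref{lem:count} and the inequality $\lambda_{\max}(\Sigma_C)\ge n^{-1}\sum_{i,j}C(\sqrt{x_{ij}})$. First, these give $\lambda_{\max}(\Sigma_{C_0})\ge c\int_{[n^{-2/d},1]}t^{-d/2}dF_0$. Under \ref{S1} and \ref{S2}, their condition D5, which bounds the eigenvalues of $\Sigma_{C_0}$ above and below, is therefore equivalent to $C_0\in\bigcup_M\cC_M$. Second, $A_{m,m}(h)\ge1/2$ for $h\le\sqrt m$, so $\lambda_{\max}(\Sigma_{A_{m,m}})\ge c\min(m^{d/2},n)$. Their condition D7 requires this eigenvalue to stay bounded, and so it fails on every design satisfying \ref{S2} once $m\to\infty$. The purpose of D7 is to control the eigenvalues of the fitted matrix, which the constraint in (\ref{eq:sieve}) does directly.
\end{remark}

\section{Illustrations using Regular and Perturbed Lattices}\label{sec:designs}

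Let $n=N^d$. The \emph{regular lattice} is $\{1,\dots,N\}^d$. The \emph{perturbed lattice} consists of the points $2v+U_v$, $v\in\{1,\dots,N\}^d$, where the $U_v$ are independent and uniform on $[0,1]^d$. For this design, risks are conditional on the sites. Both designs satisfy \ref{S1} and \ref{S2}. Let $\Lambda_d$ be the set of positive integers that are sums of $d$ squares of integers.

\begin{theorem}[Resolution]\label{thm:designs}
Let $b=b(n)\ge1$ be such that $\ell=\log(\sqrt n/b)\to\infty$.
\begin{enumerate}
\item For every design, $T_n(b)\le(2/\pi+o(1))\,\ell$.
\item For the perturbed lattice, almost surely, $T_n(b)\sim2\ell/\pi$.
\item For the regular lattice, $T_n(b)=2\sum_{\lambda\in\Lambda_d,\,\lambda\le\ell}\lambda^{-1}+O(1)$.
\end{enumerate}
\end{theorem}

By the theorems of Lagrange and Legendre, $\Lambda_d$ contains all positive integers for $d\ge4$ and has density $5/6$ for $d=3$. By \citet{Landau1908}, $\#(\Lambda_2\cap[1,x])\sim\gamma x/\sqrt{\log x}$, where $\gamma=0.7642\ldots$ is the Landau--Ramanujan constant. Partial summation shows that $\sum_{\lambda\in\Lambda_d,\lambda\le\ell}\lambda^{-1}$ is asymptotic to $\log\ell$, $\frac56\log\ell$ and $2\gamma\sqrt{\log\ell}$ in these three cases. It is bounded for $d=1$. Taking $b=1$ and applying Theorem \ref{thm:minimax} gives the following.

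\begin{corollary}\label{cor:rates}
On the regular lattice with $d=1$, $\cR_n$ does not tend to zero. In the other cases,
\[
\cR_n\sim\frac{\kappa_\alpha L}2\times
\begin{cases}
(4\gamma\sqrt{\log\log n})^{-\alpha},&\text{regular lattice, }d=2,\\
(\tfrac53\log\log n)^{-\alpha},&\text{regular lattice, }d=3,\\
(2\log\log n)^{-\alpha},&\text{regular lattice, }d\ge4,\\
(\pi^{-1}\log n)^{-\alpha},&\text{perturbed lattice, }d\ge1\text{, almost surely.}
\end{cases}
\]
No design satisfying \ref{S1} and \ref{S2} has asymptotically smaller minimax risk than the perturbed lattice.
\end{corollary}

Taking $b=b_n$ instead shows how to choose $m$ in these four cases. If $m\to\infty$, however slowly, then $\ell\to\infty$ and the sieve MLE is consistent. If $m\ge n^a$ for some $a>0$, then $\ell\asymp\log n$. This gives $T_n^*=T_n+O(1)$ on the regular lattice and $T_n^*\asymp T_n$ on the perturbed lattice, so the sieve MLE attains the minimax rate on both. If $m\ge n^3$, then $\ell\sim\frac12\log n$, and $T_n^*\sim T_n$ on the perturbed lattice as well.

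\section{Conclusion}\label{sec:conclusion}

For separated designs of positive density, the resolution (\ref{eq:T}) decides whether an isotropic covariance function can be estimated uniformly, and it determines the minimax risk to first order. On regular and perturbed lattices the constrained Bernstein sieve attains the optimal rate for any polynomially growing $m$. The rates are slow, and no estimator can avoid this. To estimate the covariance accurately at short lags, one needs either close pairs of sites or a much smaller model.

Three questions are left open. We have not shown that the eigenvalue constraint in (\ref{eq:sieve}) can be removed. For designs on which $T_n^*$ is not asymptotic to $T_n$, the minimax constant is attained by the quadratic estimator of Appendix \ref{app:minimax}, and we do not know whether a likelihood estimator attains it. Finally, long-range dependence is excluded, as it is by D5.

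\appendix

\section{Proofs of the Main Results}

\subsection{Preliminary Lemmas}

Besides the maximum principle and Le Cam's two-point bound, we use three published results.

\medskip\noindent\textbf{Gaussian matrices} \citep[Chapter 12]{Wendland2005}. For each $t>0$ there is $c(t,d)>0$ such that the matrix $(e^{-tx_{ij}})$ has smallest eigenvalue at least $c(t,d)$ for every finite set of sites satisfying \ref{S1}.

\medskip\noindent\textbf{Carath\'eodory's theorem} \citep[Theorem I.2.1]{Garnett1981}. An analytic function on the unit disc that is bounded by $1$ is a pointwise limit of finite Blaschke products.

\medskip\noindent\textbf{Hanson--Wright inequality} \citep{RV2013}, in a weakened form. If $\xi\sim N_n(0,I)$, $H$ is symmetric and $x\ge1$, then $P(|\xi^\top H\xi-\tr H|>Kx\|H\|_F)\le2e^{-x}$, with $K$ absolute.

\begin{lemma}\label{lem:count}
\begin{enumerate}[label=(\roman*)]
\item For each $i$ and each integer $l\ge0$, at most $K(l+1)^{d-1}$ sites lie at a distance in $[l,l+1)$ from $s_i$.
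\item For $1\le h\le n^{1/d}$, at least $cnh^d$ ordered pairs $(i,j)$, with $i=j$ allowed, satisfy $\|s_i-s_j\|_2\le h$.
\item If $C\in\cS$, $C(0)\ge M^{-1}$ and $C(h)\le K_0h^{-d}$ for $h>0$, then $\lambda_{\min}(\Sigma_C)\ge c$, where $c$ depends on $d,M,K_0$.
\item If $C\in\cC_M$, then $C(h)\le Kh^{-d}$, the row sums of $\Sigma_C$ are at most $K$, and its eigenvalues lie in $[c,K]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by comparing volumes, since the open balls of radius $1/2$ around the sites are disjoint. For (ii), partition the cube of \ref{S2} into at most $Kn/h^d$ cells of diameter at most $h$, and apply the Cauchy--Schwarz inequality to the numbers of sites in the cells.

For (iii), choose $t_0>0$ so small that $F((0,t_0])\le eC(t_0^{-1/2})\le eK_0t_0^{d/2}\le1/(2M)$. For $t\ge t_0$, the matrix $(e^{-tx_{ij}})$ is the Schur product of $(e^{-t_0x_{ij}})$ with a correlation matrix, so its eigenvalues are at least $c(t_0,d)$. Hence $\lambda_{\min}(\Sigma_C)\ge c(t_0,d)/(2M)$.

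For (iv), we have $e^{-th^2}\le K(th^2)^{-d/2}$, and (i) gives $\sum_je^{-tx_{ij}}\le K(1+t^{-d/2})$. Integrate both bounds with respect to $F$ and use (iii).
\end{proof}

\begin{lemma}\label{lem:T}
For $b\ge1$ we have $T_n-\log b\le T_n(b)\le T_n$. If $T_n(b)>1$, then $b/\sqrt n\le Ke^{-T_n(b)}$.
\end{lemma}

\begin{proof}
Multiplying $B$ by $e^{-az}$ adds $a$ to $\tau(B)$ and multiplies $\|B\|_n$ by at most $e^{-a}$. This gives the first claim. By Lemma \ref{lem:count}(i), $\|e^{-z}\|_n\le K\sqrt n$. For $1\le a<T_n(b)$ it follows that $b<\|e^{-az}\|_n\le K\sqrt ne^{-a}$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\psi$ be analytic on $\{\re z>0\}$ with $|\psi|\le M_1$, and let $y_1,\dots,y_k>0$ be distinct. Then, for $\re z>0$,
\[
|\psi(z)|\le M_1\prod_{j=1}^k\Big|\frac{y_j-z}{y_j+z}\Big|+2\mathcal E,\qquad
\mathcal E=\sum_{j=1}^k|\psi(y_j)|\prod_{i\ne j}\frac{y_i+y_j}{|y_i-y_j|}.
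\]
\end{lemma}

\begin{proof}
Let $B_j(z)=\prod_{i\ne j}(y_i-z)/(y_i+z)$ and $P=\sum_j\psi(y_j)B_j/B_j(y_j)$. Then $|P|\le\mathcal E$, and $\psi-P$ vanishes at every $y_j$. Applying Schwarz's lemma $k$ times gives $|\psi-P|\le(M_1+\mathcal E)\prod_j|y_j-z|/|y_j+z|$.
\end{proof}

The next lemma shows that $\cB$ is extremal among all bounded analytic functions. It is the reason why the same number $T_n$ appears in the upper and the lower bound.

\begin{lemma}\label{lem:project}
Let $\psi$ be analytic on $\{\re z>0\}$ with $|\psi|\le1$ and $\|\psi\|_n<b$. Then $|\psi(x)|\le e^{-xT_n(b)}$ for $0<x\le1$.
\end{lemma}

\begin{proof}
By continuity we may take $x<1$. The map $w=(z-x)/(z+x)$ sends the half-plane onto the unit disc, $x$ to $0$, and $[1,\infty)$ into $(0,1)$. Only finitely many values of $\psi$ are involved, so by Carath\'eodory's theorem we may assume that $\psi$ is a finite Blaschke product in $w$, with zeros $\zeta_1,\dots,\zeta_r$. For $0\le w<1$,
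\[
\Big|\frac{w-\zeta}{1-\bar\zeta w}\Big|^2=1-\frac{(1-w^2)(1-|\zeta|^2)}{|1-\bar\zeta w|^2}.
\]
Replacing each $\zeta_k$ by $|\zeta_k|$ therefore preserves the modulus at $w=0$ and does not increase it on $(0,1)$. In the variable $z$, the new product has modulus $\prod_k|z_k-z|/|z_k+z|$ with real $z_k\ge x$. Now replace each $z_k<1$ by $1$. This does not decrease the modulus at $x$ and does not increase it on $[1,\infty)$. We obtain $B\in\cB$ with $\|B\|_n\le b$ and
\[
|\psi(x)|\le B(x)=\prod_k\frac{1-x/z_k}{1+x/z_k}\le e^{-x\tau(B)}\le e^{-xT_n(b)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

For $t>0$ put $s=e^{-t}$ and $k=k(t)=\lceil(m-d)s\rceil$. Define $C_m=\int A_{k(t),m}\,dF_0(t)$, which lies in $\cA_m$ and satisfies $C_m(0)=C_0(0)$. Write $x=h^2$. Since $m-k+1\ge\max\{d,m(1-s)\}$, Bernoulli's inequality gives
\[
A_{k,m}(h)\le(1+x/m)^{-(m-k+1)}\le\{1+(1-s)x/d\}^{-d}.
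\]
The right side is at most $K(1-s)^{-d/2}h^{-d}$. By Lemma \ref{lem:count}(i), its sum over $x=x_{i1},\dots,x_{in}$ is at most $K(1-s)^{-d/2}$. As $(1-s)^{-d/2}\le K(1+t^{-d/2})$, we conclude that $C_m(h)\le Kh^{-d}$ and that $\Sigma_{C_m}$ has bounded row sums. Together with Lemma \ref{lem:count}(iii), this proves the eigenvalue bounds.

Now let $x\ge1$, $s_-=k/(m+1)$ and $s_+=(k+x)/(m+1+x)$. Summing the inequalities
\[
x\log\frac{j+x+1}{j+x}\le\frac{x}{j+x}\le\log\Big(1+\frac xj\Big)\le x\log\frac{j+1}j
\]
over $k\le j\le m$ gives $s_-^x\le A_{k,m}(h)\le s_+^x$. We have $s_+-s_-=x(1-s_+)/(m+1)$ and $xs_+^{x-1}(1-s_+)\le1-s_+^x\le1$, so $s_+^x-s_-^x\le x/m$. Also $|s_-^x-s^x|\le x|s_--s|\le(d+1)x/m$. Thus, for $h\ge1$,
\[
|C_m(h)-C_0(h)|\le K\min(h^2/m,\,h^{-d})\le Km^{-1/3}.
\]
The absolute values of the entries of $\Sigma_{C_m}-\Sigma_{C_0}$ sum to at most $Kn$, so their squares sum to at most $Knm^{-1/3}$.\qed

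\subsection{Proof of Theorem \ref{thm:stability}}

We take $T_0$ as large as needed. Put $\mu=F-F_0$ and $\psi(z)=\int e^{-tz}d\mu(t)$, so that $C(h)-C_0(h)=\psi(u)$ with $u=h^2$. The diagonal entries of $\Sigma_C-\Sigma_{C_0}$ and Lemma \ref{lem:T} give
\begin{equation}\label{eq:noise}
|\psi(0)|\le b/\sqrt n\le Ke^{-T}.
\end{equation}
Hence $F+F_0$ has mass at most $M_1=2M+1$, and $\psi$ is continuous and bounded by $M_1$ on $\{\re z\ge0\}$. Lemma \ref{lem:project}, applied to $\psi/M_1$, gives
\begin{equation}\label{eq:real}
|\psi(x)|\le M_1e^{-xT},\qquad0\le x\le1.
\end{equation}

\medskip\noindent\emph{Step 1: lags $h\ge1/2$.} We show that $|\psi(u)|\le Ke^{-cT^{1/3}}$ for $u\ge1/4$, by considering three ranges.

First let $1/2\le h\le T^{1/3}$. The function $V(z)=\int_{1/4}^1\log|(z+s)/(z-s)|\,ds$ is continuous and bounded on $\{\re z\ge0\}$, and harmonic in the open half-plane away from $[1/4,1]$. It vanishes on the imaginary axis and at infinity, and $V(u)\ge c/u$ for $u\ge1/4$. By (\ref{eq:real}) and the maximum principle, $\log|\psi/M_1|\le-TV/(4\sup V)$. Thus $|\psi(u)|\le M_1e^{-cT/u}\le M_1e^{-cT^{1/3}}$.

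Next let $T^{1/3}\le h\le h_1=\exp(T^{1/3})$. By (\ref{eq:noise}) and $b\ge1$, we have $h_1\le n^{1/d}$. Let $N_l$ be the number of ordered pairs of sites at a distance in $[l,l+1)$. Lemma \ref{lem:count} gives $N_l\le Knh^{d-1}$ for $l\le h$, and $\sum_{l\le h}N_l\ge cnh^d$. Hence, for a small constant $c_1$, at least $3c_1h$ integers $l\in[0,h]$ have $N_l\ge c_1n$, and at least $c_1h$ of these lie in $[c_1h,h-1]$. Select $k=\lfloor c_1T^{1/3}/2\rfloor$ of the latter, no two consecutive. Each supplies a squared distance $y_j$ with
\[
|\psi(y_j)|\le b/\sqrt{c_1n}\le Ke^{-T}.
\]
The $y_j$ lie in $[c_1^2u,u]$ and are at least $1$ apart. Since $(2u)^k\le\exp(KT^{2/3})$, Lemma \ref{lem:interp} gives
\[
|\psi(u)|\le M_1(1-c_1^2)^k+Kk(2u)^ke^{-T}\le Ke^{-cT^{1/3}}.
\]

Finally let $h>h_1$. Both $C$ and $C_0$ are nonnegative and nonincreasing, so
\[
|\psi(u)|\le\max\{C(h_1),C_0(h_1)\}\le Kh_1^{-d}+|\psi(h_1^2)|\le Ke^{-cT^{1/3}}.
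\]

For $h\ge1/2$, both $C^{[T]}-C$ and $C_0^{[T]}-C_0$ lie in $[0,M_1e^{-T/4}]$. So (\ref{eq:stab1}) and (\ref{eq:stab2}) hold at these lags, and from now on $0\le u\le1/4$.

\medskip\noindent\emph{Step 2: leaving the real axis.} Write $z=x+iy$ and consider the quarter disc $\{|z|<1,\ x>0,\ y>0\}$. The subharmonic function $\log|\psi(z)/M_1|+Tx$ is at most $0$ on the two bounding radii and at most $T$ on the arc. The harmonic measure of the arc is
\[
\frac2\pi\arg\frac{1+z^2}{1-z^2}=\frac2\pi\arctan\frac{4xy}{1-|z|^4},
\]
which is at most $3xy$ when $|z|\le1/2$. By the maximum principle and conjugation symmetry,
\begin{equation}\label{eq:complex}
|\psi(x+iy)|\le M_1\exp\{-Tx(1-3|y|)\},\qquad x\ge0,\quad|x+iy|\le1/2.
\end{equation}

\medskip\noindent\emph{Step 3: the mass below the resolution.} Let $\Phi$ be the standard normal distribution function, and put
\[
\chi(t)=\Phi\Big(\frac{(1-\delta)T-t}{\sqrt T}\Big),\qquad I(u)=\int e^{-ut}\chi(t)\,d\mu(t).
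\]
For $\re z>0$, the two-sided Laplace transform of $v\mapsto\Phi(v/\sqrt T)$ is $e^{Tz^2/2}/z$. Inversion and Fubini's theorem give, for any $x>0$,
\[
I(u)=\frac1{2\pi}\int_{\R}\psi(u+z)\,e^{(1-\delta)Tz+Tz^2/2}\,\frac{dy}z,\qquad z=x+iy.
\]
Take $\eta=\delta/6$ and $x=\eta^2/4$. For $|y|\le\eta$ we have $|u+z|\le1/2$, and (\ref{eq:complex}) bounds the integrand by $M_1x^{-1}\exp\{-Tx(\delta-x)/2\}$. For $|y|>\eta$ the integrand is bounded by
\[
M_1x^{-1}\exp\{T(x+x^2/2-y^2/2)\}\le M_1x^{-1}e^{-Ty^2/8}.
\]
Therefore $|I(u)|\le Ke^{-cT}$ for $0\le u\le1/4$.

\medskip\noindent\emph{Step 4: the mass above the resolution.} Put $g=G_0((1-2\delta)T)$. We have $1-\chi(t)\le e^{-cT}$ for $t\le(1-2\delta)T$, and $\chi(t)\le e^{-cT}$ for $t\ge T$. Consider the positive measures $d\nu=(1-\chi)\,dF$ and $d\nu_0=(1-\chi)\,dF_0$. The mass of $\nu_0$ is at most $g+Ke^{-cT}$. The two masses differ by $\psi(0)-I(0)$, so the same bound holds for $\nu$. Consequently,
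\begin{equation}\label{eq:positive}
\Big|\int\phi\,d(\nu-\nu_0)\Big|\le g+Ke^{-cT}\qquad\text{whenever }0\le\phi\le1.
\end{equation}
Since $\psi(u)=I(u)+\int e^{-ut}d(\nu-\nu_0)$, this proves (\ref{eq:stab1}).

For (\ref{eq:stab2}), let $W(t)=e^{-ut}-e^{-uT}$, with positive and negative parts $W_+$ and $W_-$. Then
\begin{align*}
C^{[T]}(h)-C_0^{[T]}(h)&=e^{-uT}\psi(0)+\int W_+\,d\mu\\
&=e^{-uT}\psi(0)+\{I(u)-e^{-uT}I(0)\}+\int W_-\chi\,d\mu+\int W_+\,d(\nu-\nu_0).
\end{align*}
The first three terms are at most $Ke^{-cT}$ in absolute value, the third because $W_-$ vanishes on $(0,T]$. The same is true of the part of the last integral over $t\le(1-2\delta)T$. For larger $t$ we have $0\le W_+(t)\le2\delta Tu\,e^{-uT/2}\le2\delta$, and (\ref{eq:positive}) completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\noindent\textbf{Lower bound.} Fix $\varepsilon\in(0,1/4)$. We show that there is $\tau_0$, not depending on $n$, such that
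\begin{equation}\label{eq:lower}
\cR_n\ge(1-4\varepsilon)\frac{\kappa_\alpha}2L\tau^{-\alpha}\qquad\text{for every }\tau>\max(T_n,\tau_0).
\end{equation}
This gives the required lower bound when $T_n\to\infty$. It also shows that $\cR_n$ stays away from zero along any subsequence on which $T_n$ is bounded.

By the definition of $\kappa_\alpha$, we can fix $y>0$ and a smooth unimodal function $g$, with compact support in $[v_0,\infty)$ for some $v_0>0$, such that
\[
0\le g(v)\le(1-\varepsilon)(1+v)^{-\alpha}\quad(v\ge0),\qquad ye^{-y}\int e^{-yv}g(v)\,dv\ge(1-2\varepsilon)\kappa_\alpha .
\]
Let $f=-g'$. Its Laplace transform $\hat f(w)=-w\int e^{-wv}g(v)\,dv$ is entire, is bounded on $[0,\infty)$, and decreases rapidly on vertical lines. By unimodality, the positive and negative parts of $f$ satisfy
\begin{equation}\label{eq:unimodal}
\int_v^\infty f_\pm(v'-1)\,dv'\le\sup_{v'\ge v}g(v'-1)\le(1-\varepsilon)v^{-\alpha},\qquad v>0.
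\end{equation}

Let $\tau>\max(T_n,2)$. There is $B\in\cB$ with $\|B\|_n\le1$ and $\tau(B)\le\tau$, and by increasing $a$ we arrange that $\tau(B)=\tau$. Since
\[
\frac{\tau z_k-w}{\tau z_k+w}=\frac{2\tau z_k}{\tau z_k+w}-1,
\]
the function $B(w/\tau)$ is, for $\re w>-\tau$, the Laplace transform of a finite signed measure on $[0,\infty)$. Let $f_\tau$ be the convolution of $f$ with this measure. It is continuous, is supported in $[v_0,\infty)$, and has Laplace transform $B(w/\tau)\hat f(w)$.

Because $z_k\ge1$, we have $\sum_kz_k^{-3}\le\tau$. Expanding the logarithm of each factor gives
\begin{equation}\label{eq:delay}
B(w/\tau)=\exp\{-w+O(|w|^3/\tau^2)\},\qquad|w|\le\tau/2,
\end{equation}
with an absolute implied constant. On the line $\re w=-1$ we have $|B(w/\tau)|\le B(-1/\tau)\le K$. Laplace inversion along this line and dominated convergence yield
\begin{equation}\label{eq:shift}
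|f_\tau(v)-f(v-1)|\le\eta_\tau e^{-v},\qquad v\ge0,
\end{equation}
where $\eta_\tau\to0$ as $\tau\to\infty$, uniformly in $B$.

Fix a probability measure $F_*$ on $(0,1)$ with a continuous, compactly supported density and $\int t^{-d/2}dF_*<M$. This is possible because $M>1$. Let $C_\pm$ have the mixing measures
\[
dF_\pm(t)=dF_*(t)+L\tau^{-\alpha-1}(f_\tau)_\pm(t/\tau)\,dt .
\]
The added measures have mass at most $K\tau^{-\alpha}$ and are supported in $[v_0\tau,\infty)$, so $C_\pm\in\cC_M$ for large $\tau$. For $t\ge1$ and $v=t/\tau$, (\ref{eq:unimodal}) and (\ref{eq:shift}) give
\[
F_\pm((t,\infty))\le L\tau^{-\alpha}\{(1-\varepsilon)v^{-\alpha}+\eta_\tau e^{-v}\}\le Lt^{-\alpha}
\]
as soon as $\eta_\tau\sup_{v>0}v^\alpha e^{-v}\le\varepsilon$. Thus $C_\pm\in\cC_M(\alpha,L)$. Their difference is
\[
C_+(h)-C_-(h)=L\tau^{-\alpha}B(h^2)\hat f(\tau h^2).
\]
It vanishes at $h=0$, so $\|\Sigma_{C_+}-\Sigma_{C_-}\|_F\le K\tau^{-\alpha}\|B\|_n\le K\tau^{-\alpha}$. Both matrices have eigenvalues in $[c,K]$. The Kullback--Leibler divergence between the laws $N_n(0,\Sigma_{C_\pm})$ is therefore at most $K\tau^{-2\alpha}$. By Pinsker's inequality, their total variation distance is at most $\varepsilon$ for large $\tau$.

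On the other hand, evaluating at $h^2=y/\tau$ and using (\ref{eq:delay}) gives $\|C_+-C_-\|_\infty\ge(1-3\varepsilon)\kappa_\alpha L\tau^{-\alpha}$ for large $\tau$. By the two-point bound, every estimator has risk at least $\frac12(1-\varepsilon)\|C_+-C_-\|_\infty$ at $C_+$ or at $C_-$. This proves (\ref{eq:lower}).

\medskip\noindent\textbf{Upper bound.} Suppose that $T_n\to\infty$, and write $\cC=\cC_M(\alpha,L)$. With $\alpha'=\min(\alpha,1)/2$, every $C\in\cC$ has $\int t^{\alpha'}dF\le K$, and hence $|C(h)-C(h')|\le K|h^2-h'^2|^{\alpha'}$. Also $C(h)\le Kh^{-d}$. So there are a constant $A$, a set $\mathcal H$ of at most $T_n^A$ lags, and a step function $h\mapsto h^*\in\mathcal H$, such that for large $n$
\[
|C(h)-C(h^*)|\le T_n^{-\alpha-1}\qquad\text{for all }h\ge0\text{ and }C\in\cC .
\]
Take $b=T_n^{A+1}$, so that $T_n(b)\sim T_n$ by Lemma \ref{lem:T}. Define
\[
\omega=\sup\{\|C-C'\|_\infty:\ C,C'\in\cC,\ \|\Sigma_C-\Sigma_{C'}\|_F\le b\}.
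\]
By (\ref{eq:bias}) and (\ref{eq:stab2}), with $T=T_n(b)$,
\[
\omega\le\{\kappa_\alpha+2\delta(1-2\delta)^{-\alpha}\}LT^{-\alpha}+Ke^{-cT^{1/3}}.
\]
Since $\delta$ is arbitrary, $\omega\le(\kappa_\alpha+o(1))LT_n^{-\alpha}$.

Fix $h\in\mathcal H$, and consider pairs $(\Gamma,y)$ consisting of a symmetric matrix and a real number. The convex set $\{(\Sigma_C-\Sigma_{C'},\,C(h)-C'(h)):C,C'\in\cC\}$ is disjoint from the open convex set $\{\|\Gamma\|_F<b,\ y>\omega\}$. Separating them, we find a nonzero pair $(H_h,\theta)$ with $\theta\ge0$ and
\[
\theta\{C(h)-C'(h)\}-\tr\{H_h(\Sigma_C-\Sigma_{C'})\}\le\theta\omega-b\|H_h\|_F\qquad(C,C'\in\cC).
\]
Taking $C=C'$ shows that $b\|H_h\|_F\le\theta\omega$. In particular $\theta>0$, and we normalize so that $\theta=1$. Then $\|H_h\|_F\le\omega/b$, and $C(h)-\tr(H_h\Sigma_C)$ varies by at most $\omega$ over $\cC$. Choose a number $a_h$ with
\[
|a_h+\tr(H_h\Sigma_C)-C(h)|\le\omega/2\qquad(C\in\cC).
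\]

Let $P$ be the projection onto the orthogonal complement of the columns of $X$. Define $\tilde C(h)=a_h+Y^\top PH_hPY$ for $h\in\mathcal H$, and $\tilde C(h)=\tilde C(h^*)$ for other $h$. The quadratic form has mean $\tr(H_hP\Sigma_{C_0}P)$ and variance at most $K\|H_h\|_F^2$. The matrix $\Sigma_{C_0}-P\Sigma_{C_0}P$ has rank at most $2p$ and bounded operator norm, and hence bounded Frobenius norm. Thus
\[
E|Y^\top PH_hPY-\tr(H_h\Sigma_{C_0})|\le K\omega/b .
\]
Summing over $\mathcal H$ gives, uniformly in $\beta_0$ and $C_0\in\cC$,
\[
E\|\tilde C-C_0\|_\infty\le\frac\omega2+\frac{K\omega}{T_n}+T_n^{-\alpha-1}\le(1+o(1))\frac{\kappa_\alpha}2LT_n^{-\alpha}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:sieve}}

We first bound the error at the observed lags by a standard covering argument. The powers of the logarithm are not optimized. For the metric entropy of Laplace transforms, see \citet{Gao2010}.

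\begin{lemma}\label{lem:frob}
Let $m\to\infty$. For all large $n$, all $\beta_0$ and all $C_0\in\cC_M$, with probability at least $1-K/n$,
\[
\|\Sigma_{\hat C}-\Sigma_{C_0}\|_F\le b_n\qquad\text{and}\qquad\|\hat\beta-\beta_0\|_2\le b_n/\sqrt n .
\]
\end{lemma}

\begin{proof}
Put $\Sigma_0=\Sigma_{C_0}$, $\epsilon=Y-X\beta_0$ and $J=\log^3n$. For $C\in\Omega_{m,n}$, write
\[
Q=\Sigma_C^{-1},\qquad\Pi=QX(X^\top QX)^{-1}X^\top Q,\qquad r(C)=\|\Sigma_C-\Sigma_0\|_F .
\]
Let $Z(C)$ be $\epsilon^\top(Q-\Sigma_0^{-1})\epsilon$ minus its mean. Then
\begin{equation}\label{eq:deviance}
2l_n(\beta_0,C_0)-2\max_\beta l_n(\beta,C)=\sum_{i=1}^n(\log\lambda_i+\lambda_i^{-1}-1)+Z(C)-\epsilon^\top\Pi\epsilon,
\end{equation}
where $\lambda_i\in[c/\varrho,K\varrho]$ are the eigenvalues of $\Sigma_0^{-1/2}\Sigma_C\Sigma_0^{-1/2}$. The function $\log\lambda+\lambda^{-1}-1$ vanishes at $1$ and has derivative $(\lambda-1)/\lambda^2$. So the sum in (\ref{eq:deviance}) lies between $c\varrho^{-2}r(C)^2$ and $K\varrho^2r(C)^2$.

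We next construct a net. For $C\in\Omega_{m,n}$, the function $\int e^{-tz}dF(t)$ is analytic and bounded by $C(0)\le\varrho$ on $\{\re z>0\}$. By \ref{S1} and \ref{S2}, the nonzero $x_{ij}$ are covered by $K\log n$ intervals $[2^j,2^{j+1}]$. On such an interval, with midpoint $z_0$, expand the function in powers of $(z-z_0)/z_0$. This variable has modulus at most $1/3$, and the coefficients are at most $\varrho$ in modulus by Cauchy's estimate. Keep $K\log n$ coefficients for each interval, and round them and $C(0)$ to multiples of $n^{-5}$. For large $n$, the rounded values determine every entry of $\Sigma_C$ to within $n^{-4}$. Selecting one member of $\Omega_{m,n}$ for each pattern that occurs gives an $n^{-3}$-net, in the Frobenius norm, with at most $e^{KJ}$ elements.

We have $\|Q-\Sigma_0^{-1}\|_F\le K\varrho\,r(C)$, and $\Pi$ has rank $p$ and eigenvalues in $[0,\varrho]$. Apply the Hanson--Wright inequality, with $x$ a large multiple of $J$, at each point of the net, and apply Markov's inequality to $\|\epsilon\|_2^2$. With probability at least $1-K/n$, we get $\|\epsilon\|_2\le n$ and
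\begin{equation}\label{eq:uniform}
|Z(C)|\le K\varrho J\{r(C)+1\},\qquad0\le\epsilon^\top\Pi\epsilon\le K\varrho J
\end{equation}
on the net. If $C,C'\in\Omega_{m,n}$ have covariance matrices within $n^{-3}$ of each other, then each inverse is at most $1+\varrho n^{-3}$ times the other as a quadratic form. So $\epsilon^\top Q\epsilon$, its mean, and $\epsilon^\top(Q-\Pi)\epsilon=\min_\beta(Y-X\beta)^\top Q(Y-X\beta)$ each change by at most $K\varrho^2/n$ between $C$ and $C'$. Hence (\ref{eq:uniform}) holds on all of $\Omega_{m,n}$, with a larger $K$.

Let $C_m$ be given by Theorem \ref{thm:approx}, with $C_m=C_0$ if $m=\infty$. Since $\varrho\to\infty$, it belongs to $\Omega_{m,n}$ for large $n$. Comparing (\ref{eq:deviance}) at $\hat C$ and at $C_m$ gives
\[
c\varrho^{-2}r(\hat C)^2\le K\varrho^2r(C_m)^2+K\varrho J\{r(\hat C)+r(C_m)+1\}.
\]
Thus $r(\hat C)\le K(\varrho^2\sqrt n\,m^{-1/6}+\varrho^3J)\le b_n$ for large $n$. Finally, at $C=\hat C$ we have $(\hat\beta-\beta_0)^\top X^\top QX(\hat\beta-\beta_0)=\epsilon^\top\Pi\epsilon$. By \ref{S3} and (\ref{eq:uniform}), $n\|\hat\beta-\beta_0\|_2^2\le K\varrho^2J\le b_n^2$ for large $n$.
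\end{proof}

Now let $T=T_n^*$. On the event of Lemma \ref{lem:frob}, Theorem \ref{thm:stability} applies with $C=\hat C$ and $b=b_n$, and Lemma \ref{lem:T} gives $\|\hat\beta-\beta_0\|_2\le Ke^{-T}$. This proves the first part of Theorem \ref{thm:sieve}.

For the second part, let $C_0\in\cC_M(\alpha,L)$. Since $\delta$ is arbitrary, (\ref{eq:stab1}) and (\ref{eq:stab2}) give, on the same event and uniformly in $C_0$,
\[
\|\hat C-C_0\|_\infty\le(1+o(1))LT^{-\alpha},\qquad\|\hat C^{[T]}-C_0^{[T]}\|_\infty=o(T^{-\alpha}).
\]
By (\ref{eq:bias}),
\[
\|C_0^{[T]}-C_0\|_\infty\le\kappa_\alpha LT^{-\alpha},\qquad\|C_0^{[T]}-\tfrac12D_T-C_0\|_\infty\le\tfrac12\kappa_\alpha LT^{-\alpha}.
\]
The three bounds follow on this event. On its complement each loss is at most $\log n+K$, so the complement contributes $O(n^{-1}\log n)$ to the risk. This is $o(T^{-\alpha})$, because $T\le\log n+K$ by Lemma \ref{lem:T}.\qed

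\subsection{Proof of Theorem \ref{thm:designs}}\label{app:designs}

\noindent\textbf{Part 1.} For $\Delta>0$ put $\theta_k=(k-\frac12)\Delta$, $k\in\mathbb Z$, and $z_k=\cosh\theta_k$. The function $q(v)=-\log|\tanh(v/2)|$ is even and decreasing in $|v|$, and $\int_0^\infty q=\pi^2/4$. For $x=\cosh\theta\ge1$ we have
\[
\frac{z_k-x}{z_k+x}=\tanh\frac{\theta_k-\theta}2\,\tanh\frac{\theta_k+\theta}2 .
\]
Therefore, as $\Delta\to0$,
\[
-\sum_{k\ge1}\log\Big|\frac{z_k-x}{z_k+x}\Big|=\sum_{k\in\mathbb Z}q(\theta_k-\theta)\ge\frac2\Delta\int_\Delta^\infty q=\frac{\pi^2+o(1)}{2\Delta},
\qquad\sum_{k\ge1}\frac2{z_k}=\frac{\pi+o(1)}\Delta .
\]
Fix $\varepsilon\in(0,1)$, take $\Delta=(1-\varepsilon)\pi^2/(2\ell)$, and let $B_r(z)=e^{-z}\prod_{k=1}^r(z_k-z)/(z_k+z)$. For large $n$,
\[
\lim_{r\to\infty}\|B_r\|_n\le K\sqrt n\exp\{-(1+o(1))\ell/(1-\varepsilon)\}<b .
\]
So some $B_r$ is admissible in (\ref{eq:T}), and $T_n(b)\le(2/\pi+o(1))\ell/(1-\varepsilon)$.

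\medskip\noindent\textbf{Part 2.} We start from the identity
\begin{equation}\label{eq:identity}
\tau(B)=\frac2\pi\int_1^\infty\log\frac1{|B(x)|}\,\frac{dx}{x^2\sqrt{x^2-1}},\qquad B\in\cB .
\end{equation}
To prove it, substitute $x=1/\cos\varphi$. The measure becomes $\cos\varphi\,d\varphi$ on $(0,\pi/2)$, which has total mass $1$. The factor $e^{-az}$ contributes $a$ to the right side. For a zero $z_k=1/\cos\varphi_k$ we use the Fourier series
\[
\log\Big|\frac{\cos\varphi+\cos\varphi_k}{\cos\varphi-\cos\varphi_k}\Big|=4\sum_{j\ge1\text{ odd}}\frac{\cos j\varphi\,\cos j\varphi_k}j,
\]
which converges in $L_2$. Only $j=1$ survives the integration, and the contribution is $2\cos\varphi_k=2/z_k$.

Next we show that the squared distances are well spread. Fix an integer $H\ge2$. Let $\eta\in[(\log n)^{-4},1]$ be a power of $1/2$, and let $r\in[1,H+1]$ be a multiple of $\eta$. Then $[r,r+\eta]\subset[2k-1,2k+1]$ for some integer $1\le k\le H+1$. Consider the difference of the sites indexed by $v+(k,0,\dots,0)$ and $v$. Its coordinates are independent and have triangular densities. With probability at least $c\eta^{d+1}$, the first coordinate lies in $[r,r+\eta]$ and the others are at most $\eta/\sqrt d$ in absolute value. The distance then lies in $[r,r+2\eta]$.

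There are at least $cn$ disjoint, and hence independent, pairs of this form. Apply Chernoff's bound, a union bound over $(r,\eta)$, and the Borel--Cantelli lemma. We find that almost surely, for each $H$ and all large $n$, every interval $I\subset[1,H+1]$ of length $|I|\ge(\log n)^{-3}$ contains at least $cn|I|^{d+1}$ of the $x_{ij}$. Here $c$ depends on $H$.

Now let $B\in\cB$ have $\|B\|_n\le b$. In bounding $\tau(B)$ from below we may assume that $\tau(B)\le\ell$. Then $B$ has at most $K\ell$ zeros in $[1,H+1]$. So all $x\in[1,H]$, except for a set of Lebesgue measure $K/\ell$, are at distance at least $2\ell^{-2}$ from every zero. For such $x$ and for $x'\in I=[x,x+\ell^{-3}]$,
\[
\big|(\log|B|)'(x')\big|\le a+\sum_k\frac2{|z_k-x'|}\le\tau(B)\{1+(H+1)\ell^2\}\le K\ell^3 .
\]
Since $\ell\le\log n$, the interval $I$ contains at least $cn\ell^{-3(d+1)}$ of the $x_{ij}$. At one of them, $|B|\le K\ell^{3(d+1)/2}e^{-\ell}$. Hence $-\log|B(x)|\ge\ell-K\log\ell$. The integrand in (\ref{eq:identity}) is nonnegative and the weight is integrable, so
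\[
\liminf_{n\to\infty}\frac{T_n(b)}\ell\ge\frac2\pi\int_1^H\frac{dx}{x^2\sqrt{x^2-1}} .
\]
Let $H\to\infty$ and combine with Part 1.

\medskip\noindent\textbf{Part 3.} Put $\sigma(y)=\sum_{\lambda\in\Lambda_d,\,\lambda\le y}\lambda^{-1}$, and note that $\sigma(3\ell)-\sigma(\ell/4)\le K$. The function
\[
B(z)=e^{-z}\prod_{\lambda\in\Lambda_d,\ \lambda\le3\ell}\frac{\lambda-z}{\lambda+z}
\]
satisfies $\|B\|_n^2\le\sum_{x_{ij}>3\ell}e^{-2x_{ij}}\le Kne^{-3\ell}\le b^2$ for large $n$. Thus $T_n(b)\le1+2\sigma(3\ell)$.

Conversely, let $B\in\cB$ have $\|B\|_n\le b$, and put $k=\lfloor\ell/4\rfloor$. For large $n$ we have $k\le N^2/4$. Every $\lambda\in\Lambda_d\cap[1,k]$ then occurs at least $2^{-d}n$ times among the $x_{ij}$, so $|B(\lambda)|\le2^{d/2}e^{-\ell}$. Moreover,
\[
\prod_{\substack{i\in\Lambda_d\cap[1,k]\\ i\ne\lambda}}\frac{i+\lambda}{|i-\lambda|}
\le\frac{(2k)^{k-1}}{(\lambda-1)!\,(k-\lambda)!}\le\frac{(4k)^{k-1}}{(k-1)!}\le(4e)^k .
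\]
Apply Lemma \ref{lem:interp} to $B$ with the nodes $\Lambda_d\cap[1,k]$. Since $\frac14\log(4e)<0.6$, we have $\mathcal E\le e^{-\ell/3}$ for large $n$. For $0<v<1$ we have $2v\le\log\{(1+v)/(1-v)\}\le2v/(1-v^2)$. It follows that, for $0<x<1$,
\[
\exp\Big\{-\frac{x\,\tau(B)}{1-x^2}\Big\}\le B(x)\le e^{-2x\sigma(k)}+2e^{-\ell/3}.
\]
Take $x=1/\ell$. Since $\sigma(k)\le1+\log\ell$, the right side is $e^{-2x\sigma(k)}\{1+O(e^{-\ell/3})\}$. Taking logarithms gives $\tau(B)\ge2\sigma(k)-o(1)$, uniformly in $B$. Hence $T_n(b)=2\sigma(\ell)+O(1)$.\qed

\end{document}
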